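# Exact Simulation of Brown–Resnick Processes with Bernstein Variograms in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brown–Resnick processes on $\mathbb R^d$ whose variogram is a Bernstein function of the squared distance, possibly with a nugget. We simulate them exactly at $N$ sites with an expected number of at most $N(\log n)^{C_d}$ operations. Here $n\ge N$ bounds the diameter, the inverse separation, the variogram values and the inverse of the smallest contrast variance of the sites. Operations on real numbers have unit cost, and the variogram is supplied with a quadrature table of $O(\log^2n)$ numbers. The exponent depends only on $d$, and no mixed moving maxima representation is needed. For every fixed variogram of this class that is not purely quadratic, the cost on growing grids of fixed mesh is $N(\log N)^{O(1)}$.

## Preface

Brown–Resnick processes [BR77, KSH09] are standard models for spatial extremes, and risk calculations with them rely on simulation. A realization is the maximum of infinitely many Gaussian functions. On a large domain many of these functions contribute, and evaluating each of them everywhere is expensive.

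Oesting [Oes09] approached this problem through stochastically equivalent representations; see also [OKS12]. Some of them use random translations. Others sort the functions by the position of their maximum, which leads to mixed moving maxima. The latter require that the underlying Gaussian field with drift tends to $-\infty$, and this excludes all bounded variograms. The resulting methods are approximate, and their errors are estimated for one-dimensional Brownian motion.

Exact methods followed. That of Dieker and Mikosch [DM15] uses on average at least $N$ Gaussian vectors of length $N$. The extremal functions method of Dombry, Engelke and Oesting uses exactly $N$ on average [DEO16, Proposition 4]. Both therefore take at least quadratic time. The normalized spectral representation [OSZ18] can reduce the number of functions, but these are hard to sample [OSS19]. Liu, Blanchet, Dieker and Mikosch [LBDM19] need only $o(N^\epsilon)$ times the cost of one Gaussian vector, for every $\epsilon>0$. They allow general Gaussian fields, but their bound is for sites in a fixed compact set. A survey is given in [OS22].

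This leaves the question whether exact simulation in nearly linear time is possible on large domains, however slowly the dependence decays. We answer it for the *Bernstein variograms*
$$
\gamma(h)=c_0\mathbf 1_{h\ne0}+c_1|h|^2+\int_{(0,\infty)}\bigl(1-e^{-s|h|^2}\bigr)\,\nu(ds),
\tag{1}
$$
where $c_0,c_1\ge0$ and $\nu$ is a measure with $\int\min(1,s)\,\nu(ds)<\infty$. For $c_0=0$ these are exactly the continuous isotropic variograms that are valid in every dimension [Sch38]. They include the Matérn, Cauchy, logarithmic and power models.

Let $W$ be a Gaussian field with variogram $\gamma$, and let $S\subset\mathbb R^d$ consist of $N\ge2$ sites. We measure the size of the problem by a number $n\ge\max(N,3)$ such that

* **(A1)** $1/n\le|x-y|\le n$ and $\gamma(x-y)\le n$ for all distinct $x,y\in S$;
* **(A2)** $\operatorname{Var}\bigl(\sum_xv_xW(x)\bigr)\ge|v|^2/n$ for all $v\in\mathbb R^S$ with $\sum_xv_x=0$.

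**Main Theorem.** *Let $\gamma$ have the form (1), and let $S$ and $n$ satisfy (A1) and (A2). In the model of computation of Section 1.1 there is an algorithm whose output has exactly the law of the Brown–Resnick process with variogram $\gamma$ on $S$. Its expected number of operations is at most*
$$N(\log n)^{C_d},$$
*where $C_d$ depends only on $d$. This includes all Gaussian sampling and all preprocessing that depends on the sites.*

On growing grids, $n$ can be taken polynomial in $N$ for every fixed variogram (1) that is not purely quadratic (Corollary 4.1). The bound is then optimal up to the logarithmic factor.

The main difficulty comes from slowly growing variograms such as $\log(1+|h|^2)$. For these a function may contribute at sites scattered over the whole domain, so it cannot be confined to a small window. We find its high values by marking cells at successively finer scales, and we generate only the Gaussian coefficients near marked cells (Theorem 3.1).

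Several ingredients are known.

* The change of anchor in Lemma 1.1 and the use of a first exceedance follow [KSH09, DM15, DEO16].
* The trial in Section 3.1 adapts the union sampling of Karp, Luby and Madras [KLM89], which is used for Gaussian fields in [ABL12, LBDM19]. It is combined with size-biasing of cascades [KP76] and with generation on demand, as in [GGN10].
* Randomly shifted grids and the use of $d+1$ staggered grids come from computational geometry [Aro98, Cha98].
* Exponential sums [BM05], multiresolution lattices of kernels [NBH+15] and the splitting of a law into an easy part and a rare remainder [Dev86] are standard.

Section 1 provides the basic notions. Section 2 derives a stochastically equivalent representation. Section 3 describes the simulation method and proves the Main Theorem. Section 4 gives consequences and limitations.

## Notation

| Symbol | Meaning |
|---|---|
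| $B$ | $\log n$ |
| $K,\ \theta,\ \varepsilon$ | $K=12B$, $\ \theta=-\log K$, $\ \varepsilon=n^{-6}$ |
| $\mathcal E$ | $\{f\in\mathbb R^S:\max f>\theta\}$ |
| $\Phi$ | standard normal distribution function |
| $\Psi_k$ | the measure $e^{-u}du\otimes\mathcal N(0,I_k)$ on $\mathbb R\times\mathbb R^k$ |
| $\Sigma'\le\Sigma$ | $\Sigma-\Sigma'$ is positive semidefinite |

Constants in $O(\cdot)$ depend only on $d$ in Sections 1–3. Cubes are parallel to the axes, and the cubes of a grid are products of intervals $[a,b)$. The set $S$ carries a fixed linear order. An *exceedance* of $f$ is a site $x$ with $f(x)>\theta$.

## 1 Introduction

### 1.1 Random fields and the model of computation

Let $W$ be a centred, intrinsically stationary Gaussian field with variogram $\gamma(h)=\frac12\mathbb E(W(h)-W(0))^2$. Take independent copies $W_i$ and an independent Poisson process $\sum_i\delta_{U_i}$ with intensity $e^{-u}du$. The Brown–Resnick process is
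$$Z(x)=\max_i\Bigl(U_i+W_i(x)-\tfrac12\operatorname{Var}W(x)\Bigr).$$
We consider it only on $S$.

As in [LBDM19], we count operations on real numbers. The following have unit cost: arithmetic, comparison, memory access, the integer part, $\exp$, $\log$, $\Phi$, $\Phi^{-1}$, an evaluation of $\gamma$, and the generation of a uniform random number.

Put $I=\lceil20\log_2n\rceil$ and $\sigma=2^{-I}$. Besides $S$ and $n$, the algorithm receives a *table* containing
$$\kappa_-=c_1+\int_{(0,\sigma)}s\,\nu(ds),\qquad \kappa_+=c_0+\nu([1/\sigma,\infty)),$$
and the $I$-point Gauss quadrature rule for $\nu$ on each interval $[2^i,2^{i+1})$, $-I\le i<I$. Such a rule has positive weights, has its nodes in the closed interval, and is exact for polynomials of degree below $2I$. If the restriction of $\nu$ has at most $I$ support points, it serves as its own rule. The table has $O(B^2)$ entries and depends only on $\gamma$ and $n$.

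### 1.2 Poisson point processes

For $b:S\to\mathbb R^k$ and $(u,\xi)\in\mathbb R\times\mathbb R^k$ put
$$f(x)=u+\langle b(x),\xi\rangle-\tfrac12|b(x)|^2,\qquad x\in S.\tag{2}$$
Let $\mu_b$ be the image of $\Psi_k$ under $(u,\xi)\mapsto f$.

**Lemma 1.1.** *Fix $y\in S$ and put $\zeta=\xi-b(y)$. The map $(u,\xi)\mapsto(f(y),\zeta)$ preserves $\Psi_k$, and*
$$f(x)=f(y)+\langle b(x)-b(y),\zeta\rangle-\tfrac12|b(x)-b(y)|^2.\tag{3}$$
*Hence $\mu_b(f(y)>\vartheta)=e^{-\vartheta}$, and $\mu_b$ depends only on the pairwise distances of the vectors $b(x)$.*

*Proof.* The map is a bijection with Jacobian one, and $u+\frac12|\xi|^2=f(y)+\frac12|\zeta|^2$. Expanding the squares gives (3). The inner products of the vectors $b(x)-b(y)$ are determined by the pairwise distances. ∎

Write $\mu$ for $\mu_b$ when $\frac12|b(x)-b(y)|^2=\gamma(x-y)$ on $S$. Then $Z$ is the pointwise maximum of a Poisson process with intensity $\mu$, and
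$$\mathbb P(\min_SZ\le\vartheta)\le N\exp(-e^{-\vartheta}).\tag{4}$$

Split the set $\{\max f>\vartheta\}$ according to the first site $y$ with $f(y)>\vartheta$, and write $f(y)=\vartheta+E$. In the coordinates $(y,E,\zeta)$, the restriction of $\Psi_k$ to this set is
$$e^{-\vartheta}\,\mathbf 1\{f(x)\le\vartheta\text{ for all }x<y\}\,P_k(dE,d\zeta),\qquad P_k=\operatorname{Exp}(1)\otimes\mathcal N(0,I_k),\tag{5}$$
with counting measure in $y$. The corresponding Poisson points can thus be obtained by thinning $Ne^{-\vartheta}$ proposals on average. Small parts of this measure need far fewer proposals.

**Lemma 1.2.** *Suppose that $0\le\rho_y(E,\zeta)\le\eta\,e^{E/2}\sum_{j=1}^k\cosh\zeta_j$ for all $y\in S$. A Poisson process of triples $(y,E,\zeta)$ with intensity $e^{-\theta}\rho_y\,dP_k$ can be obtained by thinning at most $4NKk\eta$ proposals on average. Each proposal costs $O(k)$ operations and one evaluation of $\rho_y$.*

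*Proof.* The dominating intensity has total mass $2\sqrt e\,NKk\eta$. After normalization, $y$ is uniform and $E$ is exponential with mean 2. The vector $\zeta$ is standard normal with a random sign $\pm1$ added to a uniformly chosen coordinate. Retain each proposal with probability equal to the ratio of the two densities. ∎

## 2 Brown–Resnick processes

From now until the end of Section 3 we assume (1), (A1) and (A2).

### 2.1 Expansion in local functions

**Lemma 2.1.** *The table yields a function $g(r)=\sum_k\alpha_k(1-e^{-s_kr^2})$ with $O(B^2)$ terms, $\alpha_k>0$, $\sigma\le s_k\le1/\sigma$ and $\sum_k\alpha_k\le n^{O(1)}$, such that*
$$|g(|x-y|)-\gamma(x-y)|\le n^{-11}\qquad(x,y\in S).$$

*Proof.* Let $(\alpha_k,s_k)$ run through the weights and nodes of the quadrature rules and the two pairs $(\kappa_-/\sigma,\sigma)$ and $(\kappa_+,1/\sigma)$. Omit zero weights. By (A1) and the inequality $1-e^{-t}\ge\frac12\min(1,t)$,
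$$c_0+c_1n^{-2}+\tfrac12\int\min(1,sn^{-2})\,\nu(ds)\le n.$$
Hence $\kappa_-\le2n^3$, $\kappa_+\le2n$ and $\nu([\sigma,1/\sigma))\le2n^3/\sigma$. This bounds $\sum_k\alpha_k$.

Let $1/n\le r\le n$. The part of (1) belonging to $c_1$ and $s<\sigma$ lies in $[\kappa_-r^2-\kappa_-\sigma r^4/2,\ \kappa_-r^2]$, and so does its replacement. The error is at most $\sigma n^7$. For the part belonging to $c_0$ and $s\ge1/\sigma$, the error is at most $\kappa_+e^{-r^2/\sigma}\le2\sigma n^3$.

On an interval $[a,2a]$, the function $s\mapsto e^{-sr^2}$ differs from its Taylor polynomial of degree $2I-1$ at $3a/2$ by at most
$$2^{-2I}\,\frac{(ar^2)^{2I}e^{-ar^2}}{(2I)!}\le\sigma^2.$$
All quadrature rules together therefore have error at most $2\sigma^2\cdot2n^3/\sigma$. The total error is at most $7\sigma n^7\le n^{-11}$. ∎

Fix $o\in S$, and let $\Sigma$ be the covariance matrix of $(W(x)-W(o))_{x\ne o}$. By (A2), its eigenvalues are at least $1/n$.

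**Proposition 2.2.** *In $NB^{O(1)}$ operations one can construct a family $a=(a_j)_{j\in J}$ of functions on $\mathbb R^d$, a nondecreasing function $g$ and a number $1\le q\le B^{O(1)}$ with the following properties.*

1. *Each $a_j$ can be evaluated in $O(1)$ operations. It vanishes outside the interior of a closed cube $Q_j$, which meets $S$ and has side $r_j\ge n^{-O(1)}$.*
2. *Every cube of side $\ell$ meets at most $q$ cubes $Q_j$ with $r_j\ge\ell$. In particular, each site lies in at most $q$ of the $Q_j$, and $|J|\le qN$. The cubes containing a site can be listed in $B^{O(1)}$ operations.*
3. *For every $\ell>0$, the Lipschitz constant of $a_j$ is at most $q\sqrt{g(\ell)}/\min(r_j,\ell)$.*
4. *We have $g(2r)\le4g(r)$, $g(r)\le n^{O(1)}r^2$, and $\frac12|a(x)-a(y)|^2\ge g(|x-y|)-1$ for $x,y\in S$.*
5. *The matrix $\Sigma'=(\langle a(x)-a(o),a(y)-a(o)\rangle)_{x,y\ne o}$ satisfies $\Sigma'\le\Sigma\le(1+\varepsilon)\Sigma'$.*

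*Proof.* For an integer $H\ge1$ let $\mathcal L=(2H)^{-1}\mathbb Z^d$ and $\kappa=(H\sqrt\pi)^{-d/2}\le1$. Put
$$\varphi_0(v)=\kappa e^{-2|v|^2},\qquad\varphi(v)=\bigl(\varphi_0(v)-\kappa e^{-2H^2}\bigr)_+.$$
We have $2|v-z|^2+2|v'-z|^2=|v-v'|^2+4|z-(v+v')/2|^2$. Poisson summation therefore gives
$$\sum_{z\in\mathcal L}\varphi_0(v-z)\varphi_0(v'-z)=e^{-|v-v'|^2}\bigl(1+O(e^{-\pi^2H^2})\bigr).$$
Moreover $0\le\varphi_0-\varphi\le\kappa e^{-2H^2}$ and $\kappa\sum_z\varphi_0(v-z)=O(1)$. So replacing $\varphi_0$ by $\varphi$ changes the sum by $O(e^{-2H^2})$.

With $g$ from Lemma 2.1, define
$$a_j(x)=\sqrt{\alpha_k}\,\varphi(\sqrt{s_k}\,x-z),\qquad j=(k,z),\quad z\in\mathcal L.$$
Let $Q_j$ have centre $z/\sqrt{s_k}$ and side $r_j=2H/\sqrt{s_k}$. Keep the indices for which $Q_j$ meets $S$. For $x,y\in S$,
$$\tfrac12|a(x)-a(y)|^2=g(|x-y|)+O\Bigl(e^{-2H^2}\sum_k\alpha_k\Bigr).$$
Choose $H=O(\sqrt B)$ so that the error is at most $n^{-11}$. Properties 1 and 4 follow.

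For fixed $k$, the centres form a lattice of mesh $r_j/(4H^2)$. A cube of side at most $r_j$ thus meets at most $(8H^2+1)^d$ of these cubes, which gives property 2.

Since $\varphi$ is 2-Lipschitz, $a_j$ has Lipschitz constant at most $2\sqrt{\alpha_ks_k}$. From $g(\ell)\ge\frac12\alpha_k\min(1,s_k\ell^2)$ we obtain
$$2\sqrt{\alpha_ks_k}\le6H\sqrt{g(\ell)}/\min(r_j,\ell).$$
This is property 3.

Finally, $\frac12|a(x)-a(y)|^2$ is within $n^{-10}$ of $\gamma(x-y)$. The entries of $\Sigma'-\Sigma$ are therefore bounded by $3n^{-10}$, and
$$(1-\varepsilon_0)\Sigma\le\Sigma'\le(1+\varepsilon_0)\Sigma,\qquad\varepsilon_0=3n^{-8}.$$
Divide all $\alpha_k$ by $1+\varepsilon_0$, both in $a$ and in $g$. Properties 1–4 remain true. Property 5 holds because $(1+\varepsilon_0)/(1-\varepsilon_0)\le1+9n^{-8}\le1+\varepsilon$. ∎

### 2.2 A stochastically equivalent representation

We first describe the difference between $\mu$ and $\mu_a$ exactly. Put
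$$c=e^{-N\varepsilon},\qquad\Delta(x)=\tfrac12|a(x)-a(o)|^2-\gamma(x-o).$$
By property 5, $\Delta\le0$. Let $\mu_a^\Delta$ be the image of $\mu_a$ under $f\mapsto f+\Delta$.

**Lemma 2.3.** *The measure $\mu_1=\mu-c\mu_a^\Delta$ is nonnegative. A Poisson process with intensity $\mu_1|_{\mathcal E}$ can be simulated at all sites in an expected number of $B^{O(1)}$ operations.*

*Proof.* Consider the map $f(x)=u+X_x-\gamma(x-o)$, where $X_o=0$. It sends $e^{-u}du\otimes\mathcal N(0,\Sigma)$ to $\mu$, and it sends $e^{-u}du\otimes\mathcal N(0,\Sigma')$ to $\mu_a^\Delta$. So $\mu_1$ arises from the first of these measures by inserting the density
$$\rho=1-c\Bigl(\frac{\det\Sigma}{\det\Sigma'}\Bigr)^{1/2}\exp\Bigl(-\tfrac12X^\top(\Sigma'^{-1}-\Sigma^{-1})X\Bigr).$$
By property 5, the determinant factor lies in $[1,1/c]$, and $0\le\Sigma'^{-1}-\Sigma^{-1}\le\varepsilon\Sigma^{-1}$. Hence
$$0\le\rho\le\varepsilon\bigl(N+\tfrac12X^\top\Sigma^{-1}X\bigr).$$

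In (2), let $b(x)$ be the rows of a Cholesky factor of $\Sigma$, with $b(o)=0$. In the coordinates (5),
$$X^\top\Sigma^{-1}X=|\zeta+b(y)|^2\le2|\zeta|^2+4n.$$
Thus $\rho\le\varepsilon(3n+|\zeta|^2)\le5n\varepsilon\sum_j\cosh\zeta_j$. Lemma 1.2 needs at most $20KN^2n^{-5}$ proposals on average. The matrices are formed and factorized only if a proposal occurs. Including this work, each proposal costs $N^3B^{O(1)}$ operations. ∎

Next we split $\mu_a$ according to the position of the first exceedance. This is similar to the splitting by the position of the maximum in [Oes09, Chapter 2].

Let $\ell$ be the smallest number $2^i$, $i\in\mathbb Z$, for which $g(\ell)\ge7qK^2$ or $\ell\ge n$. By property 4, $n^{-O(1)}\le\ell<2n$ and $g(\ell)\le28qK^2$. With $\lambda=6q^{3/2}K$, property 3 gives
$$\operatorname{Lip}(a_j)\le\lambda/\min(r_j,\ell).\tag{6}$$

Divide $\mathbb R^d$ into a grid of cubes of side $\ell$. A *block* $C$ is a nonempty intersection of $S$ with one of these cubes. Its *window* $D$ consists of the sites in that cube and in the $3^d-1$ adjacent cubes. The sizes of all windows sum to at most $3^dN$. For slowly growing variograms a window may be all of $S$.

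Fix a block $C$ and a site $o_C\in C$. Put
$$b_j=\begin{cases}a_j-a_j(o_C),&r_j\ge\ell,\\ a_j,&r_j<\ell.\end{cases}$$
By Lemma 1.1, $\mu_b=\mu_a$. By (6), and since $a_j$ vanishes on the boundary of $Q_j$,
$$|b_j(v)|\le K_1:=3\sqrt d\,\lambda\qquad\text{whenever }|v-o_C|_\infty\le3\ell.\tag{7}$$

Let $J_C=\{j:Q_j\cap C\ne\emptyset\}$. For $j\notin J_C$, the function $b_j$ vanishes on $C$. Put $\bar K_j=K+K_1$ for $j\in J_C$, and $\bar K_j=K$ otherwise.

**Definition 2.4.** A point $(u,\xi)$, with $f$ given by (2), is *good for $C$* if the following hold.

1. $|\xi_j|\le\bar K_j$ for all $j\in J$.
2. $f$ has an exceedance in $D$, the first such site $y$ lies in $C$, and $f(y)\le\theta+K$.
3. $|\xi_j-b_j(y)|\le K$ for all $j\in J_C$ with $r_j\ge\ell$ or $y\in Q_j$.

Let $\mu_C$ be the image under (2) of the restriction of $\Psi_{|J|}$ to the good points.

**Lemma 2.5.** *A good point has no exceedance outside $D$. The measure $\mu_2=\mu_a|_{\mathcal E}-\sum_C\mu_C$ is nonnegative. A Poisson process with intensity $c\mu_2$ can be simulated at all sites in an expected number of $B^{O(1)}$ operations.*

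*Proof.* Let the point be good and let $x\in S\setminus D$. Then $|x-y'|_\infty>\ell$ for all $y'\in C$. In particular $\ell<n$, so $g(\ell)\ge7qK^2$.

The vector $v=a(x)-a(y)$ has at most $2q$ nonzero coordinates. We claim that $|\zeta_j|=|\xi_j-b_j(y)|\le K$ for each of them. If $j\notin J_C$, this is condition 1. If $j\in J_C$, then either $y\in Q_j$, or $x\in Q_j$ and hence $r_j>\ell$. In both cases condition 3 applies. By (3),
$$f(x)\le\theta+K+K\sqrt{2q}\,|v|-\tfrac12|v|^2\le\theta+K+2qK^2-\tfrac14|v|^2\le\theta.$$
The last step uses $\frac14|v|^2\ge\frac12(g(\ell)-1)\ge3qK^2$.

Consequently $\mu_C$ is dominated by the restriction of $\mu_a$ to the functions whose first exceedance in $S$ lies in $C$. This gives $\mu_2\ge0$.

Conversely, suppose that the first exceedance $y$ lies in $C$, that $E\le K$ and that $|\zeta|_\infty\le K$. Then the point is good, by (7) and the choice of $\bar K_j$. In the coordinates (5), the density that defines $\mu_2$ is therefore at most
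$$\mathbf 1\{E>K\text{ or }|\zeta|_\infty>K\}\le2e^{-K/2}\,e^{E/2}\sum_j\cosh\zeta_j.$$
Lemma 1.2 needs at most $8qKN^2n^{-6}$ proposals on average. Each is evaluated and tested in $NB^{O(1)}$ operations. ∎

**Theorem 2.6.** *Let $\Pi_C$ (one for each block), $\Pi_1$, $\Pi_2$ and $\Pi_3$ be independent Poisson processes with intensities $c\mu_C$, $\mu_1|_{\mathcal E}$, $c\mu_2$ and $\mu|_{\mathcal E^c}$, respectively. Then*
$$\Pi=\Bigl\{f+\Delta:\ f\in\Pi_2\cup\bigcup_C\Pi_C,\ f+\Delta\in\mathcal E\Bigr\}\cup\Pi_1\cup\Pi_3$$
*is a Poisson process with intensity $\mu$. In particular, its pointwise maximum has the law of $Z$ on $S$.*

*Proof.* Since $\Delta\le0$, the relation $f+\Delta\in\mathcal E$ implies $f\in\mathcal E$. By Lemma 2.5, the first set has intensity $c\mu_a^\Delta|_{\mathcal E}$. Now apply Lemma 2.3 and superposition. ∎

## 3 The simulation method and estimates of its cost

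The processes $\Pi_1$ and $\Pi_2$ are cheap, and $\Pi_3$ will rarely be needed. It remains to list the exceedances of the points of $\Pi_C$ without evaluating each point on all of $D$.

### 3.1 Simulation of cascades

In this subsection $D$ is an arbitrary finite set. Let $\mathcal P_0,\dots,\mathcal P_T$ be partitions of $D$, where $\mathcal P_0=\{D\}$ and $\mathcal P_T$ consists of singletons. **The partitions need not be nested.**

The members of $\mathcal P_t$ are the *cells of level $t$*. Cells of different levels are regarded as different, and the cell of level 0 is the *root*. Write $G_t(x)$ for the cell of level $t$ that contains $x$. If $G\in\mathcal P_t$ and $G'\in\mathcal P_{t+1}$ intersect, then $G$ is a *parent* of $G'$ and $G'$ is a *child* of $G$. *Ancestors* are parents, parents of parents, and so on. Let $\operatorname{par}(G')$ be the number of parents of $G'$, and put
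$$w_t(x)=\prod_{s=t+1}^T\operatorname{par}(G_s(x)).$$

For every cell $G$ of level below $T$, let a probability law $P_G$ be given. For $x\in G$, let $e_G(x,\cdot)$ be a positive function with $\int e_G(x,\cdot)\,dP_G=1$. For $z>0$ and variables $\xi_G$, define the cascade
$$M_t(x)=z\prod_{s<t}e_{G_s(x)}\bigl(x,\xi_{G_s(x)}\bigr).$$
For $G\in\mathcal P_t$ and a child $G'$ of $G$ put
$$m(G)=\sum_{x\in G}w_t(x)M_t(x),\qquad m(G,G')=\sum_{x\in G\cap G'}w_t(x)M_{t+1}(x).$$
In both cases write $\bar m=\min(1,m)$. The weights are chosen so that
$$\sum_{G'\text{ child of }G}\int m(G,G')\,P_G(d\xi_G)=m(G),\qquad m(G')=\frac1{\operatorname{par}(G')}\sum_{G\text{ parent of }G'}m(G,G').\tag{8}$$

Given the variables of levels below $t$, let $\Lambda_G$ be the law of the following pair $(\xi_G,\mathcal A_G)$. First draw $\xi_G\sim P_G$. Then put each child $G'$ into the set $\mathcal A_G$ independently with probability $\bar m(G,G')$.

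**Construction.** Mark the root with probability $\bar m(D)$. For $t=0,\dots,T-1$ do the following, always with fresh random numbers.

**(a)** Make one *trial* for every marked $G\in\mathcal P_t$.

* If $m(G)\ge1$, draw $(\xi_G,\mathcal A_G)\sim\Lambda_G$. The trial succeeds if $\mathcal A_G\ne\emptyset$.
* If $m(G)<1$, choose $x\in G$ with probability $w_t(x)M_t(x)/m(G)$, and draw $\xi_G$ from $e_G(x,\cdot)\,dP_G$. Put $G'=G_{t+1}(x)$ into $\mathcal A_G$. Add every other child $G''$ independently with probability $\bar m(G,G'')$. The trial succeeds with probability
$$\frac{\bar m(G,G')}{m(G,G')\,|\mathcal A_G|}.$$

Keep the results of the successful trials and discard the others.

**(b)** For every $G\in\mathcal P_t$ without a successful trial, draw proposals from $\Lambda_G$ until $\mathcal A_G=\emptyset$. Keep the last one.

**(c)** For every $G'\in\mathcal P_{t+1}$, let $G^*$ be the parent with the largest value $m(G^*,G')$, with ties broken in a fixed way. If $G'\in\mathcal A_{G^*}$, mark $G'$ with probability $\bar m(G')/\bar m(G^*,G')$. Otherwise leave it unmarked.

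The ratio in (c) is at most one, by the second identity in (8).

**Theorem 3.1.** *The construction terminates almost surely, and the $\xi_G$ are independent with laws $P_G$. Given the variables of levels below $t$, the cells $G\in\mathcal P_t$ are marked independently with probabilities $\bar m(G)$. Almost surely, if $M_T(x)\ge1$, then both $G_T(x)$ and the root are marked.*

*Proof.* Let $\mathcal F_t$ be generated by the $\xi_G$ of levels below $t$. We do not condition on earlier marks. The assertion about the marks holds for $t=0$. Assume it for $t$, and condition on $\mathcal F_t$.

Suppose that $m(G)<1$. In the trial, the pair $(G',\xi_G)$ has law $m(G,G')P_G(d\xi)/m(G)$. For a nonempty set $\mathcal A$ of children, the probability of success with result $(d\xi,\mathcal A)$ is therefore
$$\sum_{G'\in\mathcal A}\frac{m(G,G')P_G(d\xi)}{m(G)}\cdot\frac{\bar m(G,G')}{m(G,G')|\mathcal A|}\prod_{G''\in\mathcal A\setminus\{G'\}}\bar m(G,G'')\prod_{G''\notin\mathcal A}\bigl(1-\bar m(G,G'')\bigr).$$
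This equals $\Lambda_G(d\xi,\mathcal A)/\bar m(G)$. The latter expression is clearly also correct if $m(G)\ge1$.

The cell $G$ is marked with probability $\bar m(G)$. So step (a) produces exactly the restriction of $\Lambda_G$ to $\{\mathcal A_G\ne\emptyset\}$. Step (b) is then reached with probability $\Lambda_G(\mathcal A_G=\emptyset)$. It terminates almost surely and supplies the rest of $\Lambda_G$. Since the marks are independent, the pairs $(\xi_G,\mathcal A_G)$, $G\in\mathcal P_t$, are independent with laws $\Lambda_G$.

It follows that the $\xi_G$ of level $t$ have the product law and are independent of $\mathcal F_t$. Given $\mathcal F_{t+1}$, the events $\{G'\in\mathcal A_G\}$ are independent with probabilities $\bar m(G,G')$. The parents $G^*$ are $\mathcal F_{t+1}$-measurable. Hence step (c) marks the cells of level $t+1$ independently with probabilities $\bar m(G')$. This completes the induction.

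Finally, $m(G_T(x))=M_T(x)$, and every marked cell other than the root has a marked parent. ∎

Step (b) creates no marks, so it can be postponed until its result is needed. A *move* is a trial in (a), a proposal in (b), or a decision in (c). The *outcome* of the construction consists of all retained pairs $(\xi_G,\mathcal A_G)$ and all marks. A cell is *heavy* if $m(G)\ge\frac12$.

**Lemma 3.2.** *Suppose that every cell has at most $k$ children and at most $k$ ancestors. The marks, together with the variables of all ancestors of marked cells, can be generated with an expected number of*
$$O(k^2)\sum_G\mathbb E\,\bar m(G)$$
*moves. No move is made if the root is unmarked. The bound also covers step (b) for all heavy cells, whether or not it is carried out. For any other cell, step (b) needs at most two proposals in conditional expectation, given the outcome.*

*Proof.* At level $t$, perform step (a). Only the members of the nonempty retained sets $\mathcal A_G$ can be marked at level $t+1$. For each of them, carry out the outstanding steps (b) of its ancestors in order of increasing level, and then make decision (c). Store all variables once they have been drawn.

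The law $\Lambda_G$ depends only on the variables of the ancestors of $G$. If each step of each cell has its own sequence of random numbers, the postponement therefore changes no result. Each marked cell causes one trial, at most $k$ decisions, and at most $k^2$ executions of step (b).

Given $\mathcal F_t$, step (b) is reached with probability $p=\Lambda_G(\mathcal A_G=\emptyset)$, and it then needs $1/p$ proposals on average. The expected number of proposals for all heavy cells together is thus at most
$$\sum_G\mathbb P\bigl(m(G)\ge\tfrac12\bigr)\le2\sum_G\mathbb E\,\bar m(G).$$
For any other cell, (8) gives $p\ge1-m(G)>\frac12$. Given $\mathcal F_t$, the number of proposals in step (b) is independent of the retained value, and the rest of the construction uses only that value. Its conditional mean given the outcome is therefore at most 2. ∎

### 3.2 Partitions with random translations

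We return to a block $C$ with window $D$. We need partitions for which each function $b_j$ affects only one cell, while the weights $w_0$ stay small on average.

Let $R\ge4$ be the smallest even integer with
$$\sqrt d\,\ell R^{-R}<\min\bigl(1/n,\ \min_jr_j\bigr).$$
Then $R=O(B)$. Put $T=R$ and $L_t=\ell R^{-t}$, and draw $V$ uniformly from $[0,\ell)^d$.

For $1\le t\le T$, *grid $t$* has its hyperplanes in coordinate $i$ at $V_i+L_t(\mathbb Z+\frac12)$. Let $\mathcal P_t$ be the partition of $D$ induced by this grid, and let $\mathcal P_0=\{D\}$. By (A1), $\mathcal P_T$ consists of singletons. Since $R$ is even,
$$L_s(\mathbb Z+\tfrac12)\subset L_t\mathbb Z\qquad(s<t).\tag{9}$$

**Lemma 3.3.** *Every cell has at most $(3R+1)^d$ children and at most $2^dT$ ancestors. Moreover, $\mathbb E\,w_0(x)\le e^{2d}$ for all $x\in D$.*

*Proof.* A cell of level $t$ lies in a cube of side $3L_t$, which gives the bound on the children. A half-open cube of side $2L_{s+1}$ meets at most $2^d$ cubes of grid $s$, and these lie in a half-open cube of side $2L_s$. By induction, a cell has at most $2^d$ ancestors on each level.

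Cells of level 1 have one parent. Let $t\ge2$, and let $V+L_t(k_1,\dots,k_d)$ be the centre of the cube of grid $t$ that contains $x$. Grid $t-1$ cuts this cube in coordinate $i$ only if $k_i\equiv R/2\pmod R$, and then it cuts it once. In that case the digit
$$\lfloor(x_i-V_i)/L_t\rfloor\bmod R$$
equals $R/2-1$ or $R/2$. The fractional parts of $(x_i-V_i)/\ell$ are independent and uniform. Hence these digits, for all $i$ and $t$, are independent and uniform on $\{0,\dots,R-1\}$. Each cut contributes a factor of at most 2 to $w_0(x)$, so
$$\mathbb E\,w_0(x)\le(1+2/R)^{dT}\le e^{2d}.\qquad∎$$

Let $J_D=\{j:Q_j\cap D\ne\emptyset\}$. All other $b_j$ vanish on $D$.

**Lemma 3.4.** *For every value of $V$, each $j\in J_D$ can be assigned to a cell $G$ of some level $t<T$ such that $b_j=0$ on $D\setminus G$ and $\min(r_j,\ell)\ge L_{t+d+1}/2$. Each cell receives at most $q_1=q(6R^{d+1})^d$ indices.*

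*Proof.* If $r_j\ge L_{d+1}/2$, assign $j$ to the root. Otherwise $b_j=a_j$. Let $s\ge1$ be the largest integer with $r_j<L_{s+d}/2$. Since $r_j>L_T$, we have $s+d<T$.

Consider the $d+1$ grids $s,\dots,s+d$. By (9), parallel hyperplanes of two different ones have distance at least $L_{s+d}/2>r_j$. In each coordinate, $Q_j$ therefore meets hyperplanes of at most one of these grids. There are only $d$ coordinates, so $Q_j$ lies inside a cube of some grid $t\in\{s,\dots,s+d\}$. Assign $j$ to the corresponding cell. By the maximality of $s$, we have $r_j\ge L_{s+d+1}/2\ge L_{t+d+1}/2$.

A cell of level $t$ is covered by $(6R^{d+1})^d$ cubes of side $L_{t+d+1}/2$, and it meets every $Q_j$ assigned to it. Property 2 of Proposition 2.2 gives the last claim. ∎

### 3.3 Simulation of $\Pi_C$

**Proposition 3.5.** *In an expected number of $|D|B^{O(1)}$ operations one can simulate $\Pi_C$ in the following sense: for every point, all its exceedances and its values there are listed.*

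*Any of the points can afterwards be completed to a vector on $S$. Apart from work already covered by the first bound, a completion takes $NB^{O(1)}$ operations in conditional expectation, given the full vectors of all points of $\Pi_C$.*

*Proof.* **Step 1: locally constant coefficients.** Let $t_0\ge2$ be the smallest integer with
$$2\sqrt d\,Tq_1\lambda R^{d+1-t_0}\le\frac1{K+2K_1}.$$
Then $R^{t_0}\le B^{O(1)}$. The *boxes of level $t$* are the cubes of the grid with vertices $V+L_{t+t_0}\mathbb Z^d$. Boxes of different levels are nested. By (9), the sites of $D$ in a box of level $t$ lie in a single cell of each level $s\le t+1$. A cell of level $t$ meets $B^{O(1)}$ boxes of level $t$.

Suppose that $j$ is assigned to $G\in\mathcal P_t$. For $x\in G$, let $\hat b_j(x)$ be the value of $b_j$ at the lower corner of the box of level $t$ that contains $x$. In all other cases put $\hat b_j(x)=0$. At most $Tq_1$ indices are assigned to cells containing a given $x\in D$. By (6), (7) and Lemma 3.4,
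$$\sum_j|\hat b_j(x)-b_j(x)|\le\frac1{K+2K_1},\qquad|\hat b_j(x)|\le K_1,\qquad|\hat b(x)|^2\le v_*:=Tq_1K_1^2.$$
Let $\hat f$ be defined by (2) with $\hat b$ in place of $b$. If $|\xi_j|\le\bar K_j$ for all $j$, it follows that
$$|\hat f(x)-f(x)|\le1\qquad(x\in D).\tag{10}$$

**Step 2: a cascade that detects all exceedances.** Let $\bar P$ be the law of independent standard normal variables $\xi_j$, $j\in J$, conditioned on $|\xi_j|\le\bar K_j$. Let $\xi_G$ be the vector of the variables assigned to $G$, and let $P_G$ be its law under $\bar P$. Put $\beta=1+1/v_*$ and
$$z(u)=e^{\beta(u-\theta+2)},\qquad e_G(x,\xi_G)=\prod_{j\text{ assigned to }G}\frac{e^{\beta\hat b_j(x)\xi_j}}{\int e^{\beta\hat b_j(x)\xi_j}\,d\bar P}.$$
The denominators are explicit:
$$\int e^{s\xi_j}\,d\bar P=e^{s^2/2}\,\frac{\Phi(\bar K_j-s)-\Phi(-\bar K_j-s)}{2\Phi(\bar K_j)-1}\le e^{s^2/2}.$$
Together with (10), this gives
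$$\log M_T(x)\ge\beta\Bigl(\hat f(x)-\theta+2-\tfrac12(\beta-1)|\hat b(x)|^2\Bigr)\ge\beta\bigl(f(x)-\theta\bigr).$$
Thus $M_T(x)\ge1$ at every exceedance $x\in D$.

**Step 3: the Poisson process.** Put
$$\omega_C=(2\Phi(K)-1)^{|J|-|J_C|}\,\bigl(2\Phi(K+K_1)-1\bigr)^{|J_C|}.$$
Consider a Poisson process of values $u$ with intensity $c\,\omega_Ce^{-u}du$. Attach to each value an independent run of the construction with $z=z(u)$. Attach also independent variables $\xi_j$, $j\notin J_D$, with their laws under $\bar P$.

By Theorem 3.1, for every value of $V$, the points $(u,\xi)$ form a Poisson process with intensity $c\,\omega_Ce^{-u}du\otimes\bar P$. This is $c\Psi_{|J|}$ restricted to condition 1 of Definition 2.4. The good points therefore yield $\Pi_C$.

By Step 2 and Theorem 3.1, every good point has a marked root. So we generate only the values $u$ whose root is marked. Their intensity is
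$$c\,\omega_Ce^{-u}\min\Bigl(1,\ z(u)\sum_{x\in D}w_0(x)\Bigr)du.$$
It is finite because $\beta>1$. It consists of two exponential pieces and can be sampled by inversion.

For each such $u$, run the construction from a marked root as in Lemma 3.2. At every marked cell $\{x\}$ of level $T$, evaluate the true value $f(x)$, using $b$ rather than $\hat b$. This finds all exceedances in $D$. Then test conditions 2 and 3 of Definition 2.4. The evaluation and the test use only variables of ancestors of marked cells. By Lemma 2.5, a good point has no further exceedances in $S$.

**Step 4: the cost.** The cells, their parents, the assignment of the indices, and the sums of $w_t$ over the boxes of level $t$ are computed once by sorting. This takes $|D|B^{O(1)}$ operations.

The functions $M_t$ and $M_{t+1}$ are constant on each box of level $t$. Hence $m(G)$ and $m(G,G')$ are sums of $B^{O(1)}$ explicit terms. In a trial it suffices to choose the box of $x$. The law $e_G(x,\cdot)\,dP_G$ is a product of truncated normal laws, which are sampled by inversion. The variables already drawn for a point are kept in a search tree. Each move therefore costs $B^{O(1)}$ operations, and so do the evaluation and the test at a marked site.

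Fix $V$, and write $m(G)=z(u)m_0(G)$ for $G\in\mathcal P_t$. The law of $m_0(G)$ does not depend on $u$, and $\mathbb E\,m_0(G)=\sum_{x\in G}w_t(x)\ge1$. Direct integration and Jensen's inequality give
$$\int e^{-u}\,\mathbb E\,\bar m(G)\,du=e^{2-\theta}\frac\beta{\beta-1}\,\mathbb E\bigl[m_0(G)^{1/\beta}\bigr]\le e^2K(1+v_*)\sum_{x\in G}w_t(x).$$
The sum over all cells is at most
$$e^2K(1+v_*)(T+1)\sum_{x\in D}w_0(x).$$
Campbell's formula and Lemmas 3.2 and 3.3 now bound the expected cost, averaged over $V$, by $|D|B^{O(1)}$.

To complete a point, carry out all outstanding steps (b), draw the variables $\xi_j$ with $j\notin J_D$, and evaluate (2). There are at most $(T+1)N$ cells. By Lemma 3.2, the heavy cells have already been accounted for. Each other cell needs at most two proposals on average, given the outcomes of all runs. ∎

### 3.4 Simulation of $Z$

**Algorithm.**

1. Construct the functions $a_j$, the vector $\Delta$, the blocks and the windows.
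2. Simulate the processes $\Pi_C$ by Proposition 3.5, and $\Pi_1,\Pi_2$ by Lemmas 2.3 and 2.5. Combine them as in Theorem 2.6. Since $\Delta\le0$, this yields all values above $\theta$ of all points of $\Pi$.
3. If every site has received a value above $\theta$, return the largest value at each site.
4. Otherwise complete all points of the processes $\Pi_C$. For $i=1,2,\dots$, generate the points of $\Pi_3$ with $\theta-i<\max f\le\theta-i+1$ at all sites, by thinning (5) with $\vartheta=\theta-i$. As soon as the maximum of the known points of $\Pi$ exceeds $\theta-i$ at every site, return it.

*Proof of the Main Theorem.* When the algorithm stops, every value that it has not generated lies below the returned value at the same site. The output is therefore the pointwise maximum of $\Pi$. By Theorem 2.6 it has the required law, and we denote it by $Z$.

Steps 1–3 have expected cost $NB^{O(1)}$, because the sizes of the windows sum to at most $3^dN$.

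Step 4 is reached on the event $F=\{\min Z\le\theta\}$. By (4), $\mathbb P(F)\le Ne^{-K}\le n^{-11}$. The total number $Y$ of points of the processes $\Pi_C$ is Poisson distributed with mean at most $\mu_a(\mathcal E)\le NK$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y\mathbf 1_F]\le(NK+1)\,n^{-11/2}=O(1).$$
By Proposition 3.5, the completions therefore have expected cost $NB^{O(1)}$.

Round $i$ of step 4 is needed only if $\min Z\le\theta-i+1$. This event is determined by the points generated before that round, so it is independent of the proposals of that round. There are $NKe^i$ proposals on average, and each costs $O(N^3)$ operations, including the factorization of $\Sigma$. By (4), the expected cost of all rounds is at most
$$O(N^5K)\sum_{i\ge1}e^i\exp(-Ke^{i-1})=O(N^5Ke^{-K})=O(1).$$

In particular, the algorithm stops almost surely. Its total expected cost is $NB^{O(1)}$. Since $B\ge\log3>1$, constant factors can be absorbed into the exponent. ∎

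## 4 Consequences and limitations

**Corollary 4.1.** *Fix $A>0$ and a variogram (1) with $c_0>0$ or $\nu\ne0$. Consider sets of $N$ sites with diameter at most $N^A$, and assume one of the following.*

1. *Distinct sites have distance at least $p$, for a fixed $p>0$.*
2. *Distinct sites have distance at least $N^{-A}$. Moreover, $c_0>0$ or $\nu([s,\infty))\ge s^{-A}$ for all large $s$.*

*Then, in the model of Section 1.1, $Z$ can be simulated exactly with an expected number of $O(N(\log N)^{C_d})$ operations. The implied constant depends on $d$, $\gamma$, $A$ and, in the first case, on $p$.*

*Proof.* We show that $n$ can be chosen polynomial in $N$. For (A1) this follows from $\gamma(h)=O(1+|h|^2)$. If $\sum_xv_x=0$, then
$$\operatorname{Var}\Bigl(\sum_xv_xW(x)\Bigr)\ge c_0|v|^2+\int\sum_{x,y}v_xv_ye^{-s|x-y|^2}\,\nu(ds),\tag{11}$$
and the integrand is nonnegative.

Let $\chi$ be a real even Schwartz function with $\chi(0)=1$, and let the sites be $p$-separated. A ball of radius $kp$, $k\ge1$, contains $O(k^d)$ sites. Hence $\sum_{y\ne x}|\chi(\tau(x-y))|\le\frac12$ once $\tau p$ exceeds a constant depending on $\chi$ and $d$. By diagonal dominance,
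$$\sum_{x,y}v_xv_y\,\chi(\tau(x-y))\ge\tfrac12|v|^2.\tag{12}$$

In the first case, choose $\chi$ with a nonnegative, compactly supported Fourier transform, and fix $\tau$. For each $s>0$, the Fourier transform of $e^{-s|h|^2}$ dominates a positive multiple of that of $\chi(\tau h)$, locally uniformly in $s$. By (12), the right side of (11) is at least a positive constant times $|v|^2$.

In the second case, take $\chi(h)=e^{-|h|^2}$ and $\tau=\sqrt s$. For a sufficiently large constant $A'$, the right side of (11) is at least
$$\bigl(c_0+\tfrac12\nu([A'N^{2A},\infty))\bigr)|v|^2.$$
The factor in front of $|v|^2$ is at least the reciprocal of a polynomial in $N$. ∎

The first case covers the grids $p\mathbb Z^d\cap[-b,b]^d$ as $b\to\infty$, for every variogram (1) except the purely quadratic one of the Smith model. It includes every positive multiple of $\log(1+|h|^2)$, for which $\nu(ds)\propto s^{-1}e^{-s}ds$.

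The second case allows the sites to become denser as the domain grows. It includes the Matérn variograms of any smoothness $\alpha>0$, for which $\nu(ds)\propto s^{-1-\alpha}e^{-1/(4s)}ds$. It also includes $|h|^\alpha$ with $0<\alpha<2$, and the sum of one of these with any variogram (1).

The method also samples the *normalized spectral function* of [OSZ18] on $S$. On the logarithmic scale, this is $f-\max f$ under $\mu(\,\cdot\mid\mathcal E)$.

**Corollary 4.2.** *Under the assumptions of the Main Theorem, the normalized spectral function can be sampled exactly at all $N$ sites with an expected number of $N(\log n)^{O(1)}$ operations. The exponent depends only on $d$.*

*Proof.* Repeat steps 1 and 2 of the algorithm until $\Pi\cap\mathcal E$ is nonempty. Each run succeeds with probability at least $1-e^{-K}$. A uniformly chosen point of $\Pi\cap\mathcal E$ has law $\mu(\,\cdot\mid\mathcal E)$. Complete this one point by Proposition 3.5 if necessary, and subtract its maximum. ∎

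**Remark 4.3.** For very smooth variograms at dense sites, (A2) may force $\log n$ to be large. We do not obtain exact simulation in near-linear time in that case. Under (A1) alone, however, one can simulate a vector $\tilde Z$ that admits a coupling with $\mathbb E\max_S|\tilde Z-Z|\le\epsilon$. For $0<\epsilon\le1$, the expected cost is $N(\log(n/\epsilon))^{O(1)}$.

To see this, add independent $\mathcal N(0,\eta^2)$ variables to all $W_i(x)$, with $\eta=\epsilon/N$, and let $\tilde Z$ be the resulting Brown–Resnick vector. Its variogram has nugget $c_0+\eta^2$, so (A1) and (A2) hold with $n+\eta^{-2}$ in place of $n$. Both $Z(x)$ and $\tilde Z(x)$ are standard Gumbel variables, and their maximum is Gumbel with location $\log(2\Phi(\eta/2))$. Hence
$$\mathbb E|\tilde Z(x)-Z(x)|=2\log\bigl(2\Phi(\eta/2)\bigr)\le\eta.$$
Summing over $x$ gives the claim.

**Remark 4.4.** The exponent $C_d$ produced by the proof is large, and we have not tried to reduce it. The results concern asymptotic cost in exact real arithmetic, with the table of Section 1.1 as part of the input. We make no claim about running times for moderate $N$.
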